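# The Retraction Complexity of Identifying Good Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

Katz-Samuels and Jamieson showed that a bandit algorithm can settle on an $\epsilon$-good arm long before it could certify one, provided it may keep revising its answer. We determine how many revisions this speed-up requires. With $n$ arms and a fixed number $K$ of retractions, the best possible overhead over their sample complexity is $(n/\epsilon^2)^{1/K}$, up to logarithmic factors. The expected number of retractions needed for that overhead is essentially $K(1-n^{-1/K})$, with leading constant one. Without knowledge of $\epsilon$, it is $\frac12+\dots+\frac1n$ up to terms that vanish with the failure probability. We also close the polynomial gap between their upper and lower bounds. The algorithm that attains the harmonic sum has optimal unverifiable sample complexity on every instance, up to logarithmic factors and a constant factor in the failure probability.

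## 1 Introduction

An adaptive experiment can often name a good option well before it can prove that the option is good. Katz-Samuels and Jamieson [1] turned this observation into a theory of *unverifiable* sample complexity. An unverified answer may have to be withdrawn, however, and a withdrawal is costly if someone has acted on the answer. This paper asks how far their results can be improved, both in the number of withdrawals and in the number of samples.

As a noiseless illustration, suppose $n$ distinct numbers are revealed in random order. A player who always names the largest so far holds one of the top $m$ after about $n/m$ observations, whatever $m$ is. She changes her answer about $\ln n$ times. A player who answers only once must wait for nearly all of the numbers. Between these extremes, she can answer at the times $n^{1/K},n^{2/K},\dots,n$ and lose a factor $n^{1/K}$.

Noise adds a second reason to retract: two options that looked alike may separate later. This can happen at arbitrarily many time scales, so it is not clear that $\ln n$ retractions still suffice. We show that they do, and we find the cost of making fewer.

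### 1.1 Multi-armed bandits

There are $n\ge2$ arms with rewards $\mathcal N(\mu_i,1)$, indexed for the analysis so that $1\ge\mu_1\ge\dots\ge\mu_n\ge0$. As in [1], the algorithm sees them under a uniformly random labeling, and all expectations include this labeling. It outputs a blind guess $O_0$. In each round $t\ge1$ it pulls one arm and outputs an arm $O_t$.

Fix $\epsilon,\delta\in(0,1)$. Arm $i$ is $\epsilon$-good if $\mu_i>\mu_1-\epsilon$, and $m$ denotes the number of such arms. For a level $u<\mu_1$, define
$$h(u)=\min_{j:\,\mu_j>u}\ \frac1j\sum_{l=1}^n\big(\mu_j-\min\{u,\mu_l\}\big)^{-2}.$$
This function is nondecreasing. Put $h_i=h(\mu_i)$ for $m<i\le n$, put $h_i=0$ for $i>n$, and let
$$\mathcal H=h_{m+1},\qquad \mathcal H_\delta=\int_\delta^1h_{m+\lceil xm\rceil}\,dx .$$
Then $\mathcal H_\delta\le\mathcal H\le n/\epsilon^2$. Up to a factor of four, $\mathcal H$ is the upper bound of [1, Theorem 2] with its logarithms removed (Appendix A).

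We write $\ell=\ln(2n/(\epsilon\delta))$, $\lambda_K=(n/\epsilon^2)^{1/K}$ and $\lambda_\infty=1$. The letters $c,C$ denote positive universal constants.

### 1.2 Revisiting unverifiable sample complexity: a retraction perspective

**Definition 1** (after [1]). An algorithm is **$(\epsilon,\delta)$-SimplePAC** if every labeled instance has a stopping time $\tau\ge0$ such that, with probability at least $1-\delta$, $O_t$ is $\epsilon$-good for all $t\ge\tau$.

The stopping time may depend on the instance, so the algorithm need not know when it occurs.

**Definition 2.** Such an algorithm has **overhead** $R\ge1$ if the stopping times can be chosen so that $\mathbb E\tau\le R\,\mathcal H$ for every $\mu$. Its number of **retractions** is $M=|\{t\ge1:O_t\ne O_{t-1}\}|$.

A PAC algorithm needs one retraction, since it can keep its blind guess until it stops. The algorithm of [1] has polylogarithmic overhead but comes with no bound on $M$.

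The range between them is governed by
$$F(n,K)=\max\Big\{\sum_{k=1}^K\Big(1-\frac{n_k}{n_{k-1}}\Big):\ n=n_0\ge n_1\ge\dots\ge n_K\ge1\text{ integers}\Big\}.$$
Appendix A shows that
$$K(1-n^{-1/K})-\frac K{\ln n}\le F(n,K)\le K(1-n^{-1/K}),\tag{1}$$
and that $F(n,K)=\sum_{i=2}^n1/i$ for $K\ge n-1$. We denote this last value by $F(n,\infty)$.

### 1.3 Motivating examples

**A staircase.** Take random nested sets of arms $S_1\supseteq\dots\supseteq S_K$, and raise the means on each set. Make every step much harder to detect than the previous one, because it is either lower or narrower. After detecting step $k$, a fast algorithm must move into $S_k$, since that step may be the last. It cannot yet see step $k+1$, so its choice lies in $S_{k+1}$ with probability about $|S_{k+1}|/|S_k|$. This is the source of $F$.

**A gap in the known bounds.** Let $n\ge16$ be even, let $\epsilon=1/2$, and take
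$$\mu_1=1,\quad \mu_2=\dots=\mu_{n/2}=\tfrac12+\tfrac1n,\quad \mu_{n/2+1}=\tfrac12,\quad \mu_{n/2+2}=\dots=\mu_n=\tfrac12-n^{-1/4}.$$
The lower bound of [1] is $O(1)$, while $\mathcal H=\Theta(n)$. Here $h_i=\Theta(\sqrt n)$ for $m+2\le i\le n$, so $\mathcal H_\delta=\Theta(\sqrt n)$ for all $\delta\le1/2$. Theorems 2 and 4 show that $\sqrt n$ is the true order, up to logarithms.

### 1.4 Related work

**Unverifiable identification.** The closest work is [1]. Zhao, Stephens, Szepesvári and Jun [2] give parameter-free algorithms whose bounds essentially match the lower bound of [1] when the numbers of $\epsilon$-good and $\epsilon/2$-good arms are comparable. Their complexity measure has order $n$ on the example above. Jourdan, Degenne and Kaufmann [3] bound the unverifiable sample complexity of a top-two algorithm. We know of no earlier trade-off between samples and retractions for this problem.

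**Instance-wise lower bounds.** For a *known* threshold $\mu_0$, Li and Cheung [4] prove a lower bound of essentially $h(\mu_0)/\log^2(m+1)$, where $m$ counts the arms above the threshold. It applies to algorithms that stop, when $\delta<\min\{10^{-8},1/(64m^2)\}$. Like them, we compare the probability of outputting one arm with the number of pulls of the others. Our setting has neither a known threshold nor a certificate, and the answer becomes an average of $h$ over levels. The device of making two arms identical is due to Chen, Li and Qiao [5].

**Limited changes.** Counting mind changes is classical in inductive inference [6, 7]. Geometric grids of update times are standard in batched bandits [8], and switching budgets are studied in [9]. The latter two models restrict which arms are played, whereas our sampling is unrestricted. Harmonic sums arise for a similar reason in uniform task systems [10]. Selecting the first member of a set under one random order is min-wise sampling [11].

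## 2 Lower bounds

Our first result says that an overhead appreciably below $\lambda_{K-1}$ costs about $F(n,K)$ retractions. The algorithm may know $n$, $\epsilon$, $\delta$ and $K$.

**Theorem 1.** *Let $K\ge2$, $\epsilon\le1/K$ and $\eta\in(0,1)$. If an $(\epsilon,\delta)$-SimplePAC algorithm has overhead*
$$R\le c\,(\eta/K)^{10}\,\lambda_{K-1},$$
*then on some instance*
$$\mathbb EM\ge(1-\delta)F(n,K)-\delta-\eta .$$

The second result allows any number of retractions. It applies even to an algorithm that knows the means up to their labeling.

**Theorem 2.** *Fix $\mu$, $\epsilon$ and $\delta<1/4$. For any algorithm, and any stopping times that satisfy Definition 1 on the labelings of $\mu$,*
$$\mathbb E\tau\ge\frac{\mathcal H_{4\delta}}{1024\,(1+\ln m)} .$$

**Remark 1.** The quantity $\mathcal H$ is the cost of beating the best bad arm. The integral is smaller when only a few bad arms are hard to beat, because an algorithm rarely holds one of those few.

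## 3 Algorithm

Algorithm 1 posts increasingly demanding tests and follows the first arm, in a random priority order, that passes all of them. The tests are chosen by a separate pilot process that never sees this order. The set of surviving arms is therefore independent of the order, which gives the sharp retraction count. That set is never computed in full, which keeps the number of pulls small.

**Estimates.** For each arm $i$ and integer $q\ge0$, let $X_{i,q}$ and $Y_{i,q}$ each be the mean of
$$\lceil2\cdot4^q\ln(32n(q+1)^2/\delta)\rceil$$
fresh pulls. An entry is sampled when first requested and is then stored.

**Tests.** An arm *passes test $(\theta,p)$* on the table $X$ if $X_{i,q}\ge\theta-2\cdot2^{-q}$ for $q=0,\dots,p$. We check these inequalities in increasing order of $q$ and stop at the first violation. The arm's *charge* is $4^q$ for the last $q$ checked. Tests on the table $Y$ are defined in the same way.

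**Pilots.** Let $T_r=4^{10r}$ and $b_r=\lceil4\ln(256r^3/\delta)\rceil$. A *pilot for $(\theta,p)$ in epoch $r$* draws arms uniformly with replacement and tests them on $Y$. It stops once $b_r$ draws have passed or the total charge exceeds $b_rT_r$. Repeated draws are charged again. The pilot *succeeds* if its final total charge is at most $b_rT_r$.

**Leaders.** A *survivor* is an arm that passes every posted test on $X$. The *leader* is the first survivor in the priority order. We find it by scanning that order, applying the most recent test first and abandoning an arm at its first failure.

**Checkpoints.** If $K=\infty$, every epoch is a checkpoint and $\epsilon$ is not used. Otherwise the checkpoints are $\lceil kr^*/K\rceil$ for $k=1,\dots,K$, where
$$r^*=1+\min\{r\ge1:T_r\ge57600\,n/\epsilon^2\}.$$

> **Algorithm 1: Lazy elimination**
>
> Draw a uniformly random priority order, and let the output $O$ be its first arm. Set the *floor* $u=0$. In epoch $r=1,2,\dots$:
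>
> 1. Pull any arm once, so that time advances.
> 2. For $p=1,\dots,10r$, put $g=2^{-p}$ and repeat three times: run a pilot for $(u+6g,p)$, and if it succeeds, post the test $(u+3g,p)$ and set $u\leftarrow u+2g$.
> 3. If $r$ is a checkpoint, find the leader $J$. If $J$ exists and $X_{J,10r}>X_{O,10r}+2\cdot2^{-10r}$, set $O\leftarrow J$.

We have not optimized the constants or the logarithmic factors, which are worse than those of [1].

## 4 Upper bounds

### 4.1 Upper bound with few retractions

**Theorem 3.** *Let $K\in\{1,2,\dots\}\cup\{\infty\}$. On every instance, Algorithm 1 satisfies*
$$M\le K\quad\text{and}\quad\mathbb EM\le F(n,K).$$
*With probability at least $1-\delta/2$, every retraction increases the mean of the output, and $O_t$ is $\epsilon$-good for all $t\ge C\ell^3\lambda_K\mathcal H$. For $K=\infty$ this holds for all $\epsilon$ at once.*

**Remark 2.** In the setting of Theorem 1, suppose the permitted overhead lies between $C\ell^3\lambda_K$ and $c(\eta/K)^{10}\lambda_{K-1}$. Then the best worst-case value of $\mathbb EM$ lies between $(1-\delta)F(n,K)-\delta-\eta$ and $F(n,K)$. The factor $1-\delta$ is needed, since an algorithm may refuse to move at all with probability nearly $\delta$.

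The upper bound $M\le K$ needs only a geometric grid. The independent pilots are what improve it to $F(n,K)$, which stays below $\ln n$ however fine the grid is.

**Corollary 1.**

*(i) Let $K\ge1$, $n\ge(4K+4)^{K+1}$, $\epsilon\le1/(K+1)$ and $\delta\le1/(4K+8)$. The optimal overhead $R^*$ among algorithms with $M\le K$ satisfies*
$$cK^{-10}\,(n/\epsilon^2)^{1/K}\le R^*\le C\ell^3\,(n/\epsilon^2)^{1/K}.$$

*(ii) Fix $n$ and $\delta$. An algorithm that is $(\epsilon,\delta)$-SimplePAC for every $\epsilon$, with overhead $\epsilon^{-o(1)}$ as $\epsilon\to0$, has*
$$\sup_\mu\mathbb EM\ge(1-\delta)\sum_{i=2}^n\frac1i-\delta .$$
*Algorithm 1 with $K=\infty$ has overhead $C\ell^3$ and $\mathbb EM\le\sum_{i=2}^n1/i$.*

*Proof.* The upper bounds follow from Theorem 3. For (i), the chain $n_k=(4K+4)^{K+1-k}$, $k\ge1$, gives $F(n,K+1)\ge K+3/4$. Theorem 1 with $K+1$ and $\eta=1/4$ then shows that a smaller overhead forces $\mathbb EM\ge K+1/4$. For (ii), apply Theorem 1 with $K=n$ and sufficiently small $\epsilon$, and let $\eta\to0$. ∎

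### 4.2 Upper bound on every instance

**Theorem 4.** *Algorithm 1 is $(\epsilon,\delta)$-SimplePAC with stopping times that satisfy*
$$\mathbb E\tau\le C\ell^4\lambda_K\,\mathcal H_{\delta/8}.$$

**Remark 3.** Take $K=\infty$. By Theorem 2, the algorithm is within a factor $C\ell^5$ of the best procedure with failure probability $\delta/32$ that knows $\epsilon$ and the means up to labeling. This holds for every instance and every $\epsilon$, although that procedure may retract without limit.

## Appendix A. Comparison with [1] and elementary bounds

Write $\Delta_{j,i}=\mu_j-\mu_i$ and assume $m<n$. Without logarithms, the bound of [1, Theorem 2] is the minimum over $j\le m$ of
$$G_j=\frac1j\Big[\sum_{i\le j}\Delta_{i,m+1}^{-2}+\sum_{j<i\le m}\max\{\Delta_{j,i},\Delta_{i,m+1}\}^{-2}+\sum_{i>m}\Delta_{j,i}^{-2}\Big].$$
Each of the first $m$ terms is at most $4\Delta_{j,m+1}^{-2}$. At least $m/2$ of them have $i\ge\lceil j/2\rceil$, and each of these is at least $\Delta_{\lceil j/2\rceil,m+1}^{-2}$. Comparing with the candidates $j$ and $\lceil j/2\rceil$ in $h(\mu_{m+1})$ gives $\mathcal H/4\le\min_jG_j\le4\mathcal H$.

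The upper bound in (1) is the AM–GM inequality, since the ratios $n_k/n_{k-1}$ have product at least $1/n$. For the lower bound take $n_k=\lceil n^{1-k/K}\rceil$. Rounding costs at most $\sum_{s\ge1}n^{-s/K}\le K/\ln n$.

Finally, $1-n_k/n_{k-1}\le\sum_{n_k<i\le n_{k-1}}1/i$, with equality for unit steps. This gives $F(n,K)\le\sum_{i=2}^n1/i$, with equality for $K\ge n-1$.

## Appendix B. Proofs of lower bounds

We use the divergence decomposition [12, Lemma 15.1]. If an algorithm runs for $t$ rounds under mean vectors $\nu$ and $\nu'$, then
$$\mathrm{KL}(\mathbb P_\nu\|\mathbb P_{\nu'})=\tfrac12\sum_i\mathbb E_\nu[\text{pulls of }i]\,(\nu_i-\nu_i')^2.\tag{2}$$
When both vectors depend on the same random labels, averaging (2) gives the divergence between the joint laws of labels and history.

### B.1 Proof of Theorem 1

**Step 1: Parameters.** Put
$$B=\lceil8K/\eta\rceil,\qquad\Gamma=\lceil RB^8\rceil,\qquad a_k=K^2\Gamma^{k-1},\qquad g_k=\max\{\epsilon,a_k^{-1/2}\}.$$
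Then $1/K=g_1\ge\dots\ge g_K\ge\epsilon$. With $c=1/(16\cdot9^{10})$, the hypothesis gives $8B^2\Gamma\le\lambda_{K-1}$. Since $2K^2B^K\le(8B^2)^{K-1}$, it follows that
$$2B^K\epsilon^2a_K\le n.\tag{3}$$

Let $\kappa$ be the first $k\le K$ with $a_k>\epsilon^{-2}$, or $K+1$ if there is none. Note that $\kappa\ge2$. Steps before $\kappa$ will be hard to see because they are low, and the others because they are narrow. Set
$$d_k=B\ \ (k<\kappa),\qquad d_\kappa=B\lceil\epsilon^2a_\kappa\rceil,\qquad d_k=\Gamma\ \ (k>\kappa).$$
Starting from $n_0=n$, define sizes $n_k$ and ratios $q_k=n_k/n_{k-1}$ as follows.

- If $\kappa=K+1$, let $(n_k^*)$ attain $F(n,K)$ and put $n_k=\max\{n_k^*,\lceil n_{k-1}/B\rceil\}$. If $n_k=n_k^*$, then $q_k\le n_k^*/n_{k-1}^*$. Otherwise the ceiling is at least $2$, so $q_k\le2/B$.
- If $\kappa\le K$, then (3) gives $d_1\cdots d_K\le n$. Put $n_k=\lceil n/(d_1\cdots d_k)\rceil$. Rounding costs at most a factor of two, so every $q_k\le2/B$.

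In both cases,
$$\sum_{k=1}^K(1-q_k)\ge F(n,K)-\frac{2K}B,\qquad \frac{n_{l-1}}{n_k}\le2d_l\cdots d_k\quad(l\le k).\tag{4}$$

Draw $[n]=S_0\supseteq S_1\supseteq\dots\supseteq S_K$ uniformly subject to $|S_k|=n_k$. Let $\mathbb P_k$ be the joint law of these sets and the history when arm $i$ has mean
$$\sum_{l\le k}g_l\mathbf 1\{i\in S_l\}.$$
This is a uniformly labeled instance with means in $[0,1]$. Its set of $\epsilon$-good arms is $S_k$.

**Step 2: Under $\mathbb P_k$, the algorithm reaches $S_k$ quickly.** Taking $j=n_k$ in the definition of $h$ bounds the complexity of this instance by
$$\sum_{l\le k}\frac{n_{l-1}}{n_k}g_l^{-2}\le2\sum_{l\le k}d_l\cdots d_k\,g_l^{-2}\le2KB^2a_k\le B^3a_k.$$
We check the second inequality term by term.

- If $l<\kappa$, then $g_l^{-2}=a_l$ and $d_l=B$. Every later factor is at most $\Gamma$, except that $d_\kappa\le B\Gamma$.
- If $l\ge\kappa$, then $g_l=\epsilon$ and $d_l\cdots d_k\le d_\kappa\cdots d_k\le2B\epsilon^2a_k$.

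Let $t_0=0$ and $t_k=\lfloor RB^4a_k\rfloor$. Markov's inequality and Definition 1 give
$$p_k:=\mathbb P_k(O_{t_k}\in S_k)\ge1-\delta-1/B,\qquad p_0=1.\tag{5}$$

**Step 3: At time $t_k$, the later steps are invisible.** We claim that $\mathbb P_k$ and $\mathbb P_K$, restricted to the sets and the history through $t_k$, are within $1/B$ in total variation. This is immediate for $k=0$ and $k=K$. For other $k$, the two mean vectors differ only on $S_{k+1}$.

If $k+1<\kappa$, they differ by at most $Kg_{k+1}=Ka_{k+1}^{-1/2}$. By (2), the divergence is at most
$$\frac{K^2t_k}{2a_{k+1}}\le\frac{K^2RB^4}{2\Gamma}\le\frac1{2B^2},$$
and Pinsker's inequality gives the claim.

Now let $k+1\ge\kappa$. Define an intermediate law $\mathbb Q$ by giving the arms of $S_{k+1}$ the mean $g_1+\dots+g_{\kappa-1}$ and leaving all other arms unchanged. The arms with this mean form the set
$$U=(S_{\kappa-1}\setminus S_\kappa)\cup S_{k+1},\qquad |U|\ge n_{\kappa-1}/2.$$
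Under $\mathbb Q$, given the mean vector and the history, $S_{k+1}$ is a uniform subset of $U$ of size $n_{k+1}$. Its expected number of pulls by time $t_k$ is therefore at most
$$\frac{2t_kn_{k+1}}{n_{\kappa-1}}\le\frac{4t_k}{d_\kappa\cdots d_{k+1}}\le\frac{4t_k}{B\epsilon^2a_{k+1}}.$$
Both $\mathbb P_k$ and $\mathbb P_K$ change these means by at most $K\epsilon$. By (2), both $\mathrm{KL}(\mathbb Q\|\mathbb P_k)$ and $\mathrm{KL}(\mathbb Q\|\mathbb P_K)$ are at most $2K^2t_k/(Ba_{k+1})\le1/(2B^2)$. Two applications of Pinsker's inequality prove the claim.

**Step 4: Counting retractions.** Under $\mathbb P_{k-1}$, given $S_{k-1}$ and the history, $S_k$ is a uniform subset of $S_{k-1}$. Hence $\mathbb P_{k-1}(O_{t_{k-1}}\in S_k)=q_kp_{k-1}$. By Step 3,
$$\mathbb P_K(O_{t_k}\ne O_{t_{k-1}})\ge\mathbb P_K(O_{t_k}\in S_k)-\mathbb P_K(O_{t_{k-1}}\in S_k)\ge p_k-q_kp_{k-1}-\frac2B.$$
Summing over $k$ and using (4) and (5),
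$$\mathbb E_KM\ge p_K-1+\sum_{k=1}^K(1-q_k)p_{k-1}-\frac{2K}B\ge(1-\delta)F(n,K)-\delta-\frac{5K+1}B.$$
The last fraction is at most $\eta$. ∎

### B.2 Proof of Theorem 2

Assume $m<n$ and fix $t\ge0$. Let $p_i$ be the probability that $O_t$ is arm $i$, and let $e_t=\sum_{i>m}p_i$. Let $N_l$ be the expected number of pulls of arm $l$ by time $t$.

**Step 1: Comparing two arms.** For every event $A$,
$$\big(\sqrt{\mathbb P(A)}-\sqrt{\mathbb Q(A)}\big)^2\le\int\big(\sqrt{d\mathbb P}-\sqrt{d\mathbb Q}\big)^2\le\mathrm{KL}(\mathbb P\|\mathbb Q).$$
Obtain $\mathbb Q$ by changing the mean of arm $l$ to $\mu_j$. The labeling is uniform, so under $\mathbb Q$ arms $j$ and $l$ are output with equal probability. Applying the display to both output events and using (2) gives
$$|\sqrt{p_j}-\sqrt{p_l}|\le\sqrt{2N_l}\,|\mu_j-\mu_l|\qquad\text{for all }j,l.\tag{6}$$

**Step 2: Comparing a good arm with a bad arm.** Let $j\le m<i\le n$. Put $a=\lceil j/2\rceil$ and $\gamma_l=\mu_a-\min\{\mu_i,\mu_l\}$. For $l\ge a$, the means $\mu_j,\mu_i,\mu_l$ lie in an interval of length $\gamma_l$. Using (6) for the pairs $(j,l)$ and $(i,l)$ gives
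$$N_l\ge(\sqrt{p_j}-\sqrt{p_i})^2/(8\gamma_l^2).$$
Since $\gamma_1=\dots=\gamma_j$, we have
$$\sum_{l\ge a}\gamma_l^{-2}\ge\frac12\sum_{l=1}^n\gamma_l^{-2}\ge\frac{ah_i}2\ge\frac{jh_i}4.$$
The $N_l$ sum to $t$, so $(\sqrt{p_j}-\sqrt{p_i})^2\le32t/(jh_i)$. Therefore $p_j\le2p_i+64t/(jh_i)$. Summing over $j\le m$, with $L=1+\ln m$, gives
$$1-e_t\le2mp_i+64Lt/h_i .$$

**Step 3: Summing over time.** Suppose $x\in(0,1]$ and $t<h_{m+\lceil xm\rceil}/(256L)$. Then either $e_t>1/4$, or $p_i\ge1/(4m)$ for every $m<i\le m+\lceil xm\rceil$. In both cases $e_t\ge x/4$.

Definition 1 gives $\mathbb P(\tau>t)\ge e_t-\delta$, so
$$\mathbb P(\tau>t)\ge\frac14\int_{4\delta}^1\mathbf 1\Big\{t<\frac{h_{m+\lceil xm\rceil}}{256L}\Big\}\,dx .$$
Summing over $t\ge0$ completes the proof. ∎

## Appendix C. Proofs of upper bounds

We regard both tables as drawn in advance. Let $u_r$ be the floor after epoch $r$. The *price* of a test on a table is the total charge of all $n$ arms divided by the number that pass. It is infinite if none pass.

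We use two direct consequences of the definition of $h$. If $j$ attains $h(v)$ and $\Delta=\mu_j-v$, then
$$\Delta\ge h(v)^{-1/2},\qquad h(v+\Delta/2)\le4h(v).\tag{7}$$

### C.1 Preliminary lemmas

**Lemma 1.** *There is an event $\mathcal E$ of probability at least $1-\delta/2$ on which the following hold.*

1. *Every $X_{i,q}$ and $Y_{i,q}$ is within $2^{-q}$ of $\mu_i$.*
2. *A pilot in epoch $r$ succeeds if the price of its test on $Y$ is at most $T_r/4$, and fails if that price is at least $4T_r$.*
3. *If the latest test at checkpoint $r$ has price at most $2304T_r$ on $X$, then the arms preceding its first passing arm in the priority order have total charge at most $9216\,b_rT_r$.*

*Proof.* By the Gaussian tail bound and a union bound, item 1 fails with probability at most $\delta/4$.

Let $(x_s,y_s)\in[0,1]^2$ be i.i.d. with $\mathbb Ex\le\mathbb Ey/4$, and put $Z_s=x_s-y_s/2$. Then $\mathbb EZ\le-\mathbb Ey/4$ and $\mathbb EZ^2\le\mathbb Ey/2$. The bound $e^z\le1+z+z^2$ for $|z|\le1$ gives $\mathbb Ee^{Z/2}\le1$. By the maximal inequality for nonnegative supermartingales,
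$$\mathbb P\Big(\exists k:\ \sum_{s\le k}Z_s\ge b/2\Big)\le e^{-b/4}.\tag{8}$$

For item 2, condition on $Y$ and all earlier pilots. If the price is at most $T_r/4$, let $x_s$ be the charge of the $s$th draw divided by $T_r$, and let $y_s$ be its pass indicator. Failure of the pilot implies the event in (8) with $b=b_r$. If the price is at least $4T_r$, exchange the roles of $x_s$ and $y_s$. Then success implies that event.

For item 3, condition on the tables and pilots. Generate the priority order as the order of first appearances in an i.i.d. uniform sequence. Counting repeats only increases the charge, so (8) applies with charges divided by $9216T_r$.

Epoch $r$ involves at most $31r$ applications of (8), and $\sum_r31r\cdot\delta/(256r^3)\le\delta/4$. ∎

**Lemma 2.** *On $\mathcal E$, consider a test $(\theta,p)$ on either table, and let $g=2^{-p}$. Every arm with mean at least $\theta-g$ passes, and every passing arm has mean at least $\theta-3g$. If $\theta\le6$, the charge of arm $l$ lies between $w_l$ and $36w_l$, where $w_l=\max\{g,\theta-\mu_l\}^{-2}$.*

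*Proof.* The first two claims follow from item 1 of Lemma 1. Let $q$ be the last index checked. Then $\theta-\mu_l\le6\cdot2^{-q}$, either because $q=0$ or because check $q-1$ was passed. Together with $q\le p$, this gives the upper bound. For the lower bound, either $q=p$, or check $q$ failed and so $\theta-\mu_l>2^{-q}$. ∎

Consequently, on $\mathcal E$, a test posted at floor $u$ rejects every mean below $u$. It accepts every mean at or above the new floor $u+2g$. In particular, an arm that passes the latest test passes all earlier ones.

**Lemma 3.** *On $\mathcal E$, suppose a test is posted at floor $u$ in epoch $r$, with $g=2^{-p}$. Then $u+2g<\mu_1$ and $h(u+2g)\le64T_r$, and the price of the test on $X$ is at most $2304T_r$.*

*Proof.* Let $j$ count the arms with mean at least $u+3g$. These include every arm that passes the pilot's test, so $j\ge1$ and $u+2g<\mu_1$. Thus floors stay below $1$, and all thresholds used are at most $4$.

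Put $w_l=\max\{g,u+3g-\mu_l\}^{-2}$. By Lemma 2, the pilot's test charges arm $l$ at least $\max\{g,u+6g-\mu_l\}^{-2}\ge w_l/16$. Its price is below $4T_r$, so
$$\frac1j\sum_lw_l\le64T_r.$$
Using this $j$ in the definition of $h(u+2g)$ gives the second claim. The posted test charges arm $l$ at most $36w_l$ and passes all of the top $j$ arms, which gives the third. ∎

**Lemma 4.** *On $\mathcal E$, if $0\le v<\mu_1$ and $h(v)\le T_r/14400$, then $u_r>v$.*

*Proof.* Suppose that $u\le v$ throughout epoch $r$. Let $j$ attain $h(v)$, and track $D=\mu_j-u$. We show by induction that $D<10g$ whenever the loop is at $g=2^{-p}$. This holds for $p=1$.

If $5g\le D<10g$, the top $j$ arms pass the pilot's test. Separating the cases $\mu_l\ge u$ and $\mu_l<u$ gives
$$\max\{g,u+6g-\mu_l\}\ge\frac{\mu_j-\min\{u,\mu_l\}}{10}\ge\frac{\mu_j-\min\{v,\mu_l\}}{10}.$$
The price is therefore at most $3600h(v)\le T_r/4$. The pilot succeeds, and $D$ falls by $2g$. After three repetitions $D<5g$, which continues the induction.

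At the end of the epoch, $D<5T_r^{-1/2}$. But (7) gives $D\ge\mu_j-v\ge120T_r^{-1/2}$, a contradiction. ∎

### C.2 Proof of Theorem 3

**Step 1: Retractions.** The output changes only at checkpoints, so $M\le K$.

Condition on both tables and all pilot draws. This fixes the nested survivor sets $[n]=A_0\supseteq A_1\supseteq\cdots$ at the successive checkpoints, and it leaves the priority order uniform. If $A_k$ is nonempty, its first arm differs from that of $A_{k-1}$ with probability $1-|A_k|/|A_{k-1}|$. If it is empty, the output never changes again.

The successive outputs form a subsequence of the leaders, so $M$ is at most the number of leader changes. Hence $\mathbb EM\le F(n,K)$. This step does not use $\mathcal E$.

**Step 2: A deadline for each bad arm.** Work on $\mathcal E$. Every retraction strictly increases the mean, and a retraction occurs at checkpoint $r$ whenever $\mu_J-\mu_O>4T_r^{-1/2}$. A leader always exists, since arm $1$ survives by Lemma 3.

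Fix $m<i\le n$. Let $\Delta$ be as in (7) at the level $\mu_i$, and let $r_i$ be the least $r\ge1$ with $T_r\ge57600h_i$. By (7) and Lemma 4,
$$u_{r_i}>\mu_i+\Delta/2.$$
In particular, some test has been posted. Lemma 3 now gives $h(u_{r_i})\le64T_{r_i}\le T_{r_i+1}/14400$. By Lemma 4 again, the floor rises in epoch $r_i+1$, so a test is posted at floor $u_{r_i}$.

At every checkpoint $r\ge r_i+1$, the leader's mean therefore exceeds $\mu_i+\Delta/2$. By (7), $\Delta/2>4T_r^{-1/2}$. From the first such checkpoint on, the output has mean greater than $\mu_i$.

Since $h_i\le n/\epsilon^2$, we have $r_i+1\le r^*$, where for $K=\infty$ we use $r^*$ only in the analysis. The first checkpoint $r\ge r_i+1$ thus exists and is at most $r^*$. For finite $K$ it is at most $r_i+\lceil r^*/K\rceil$. As $h_i\ge1$, in all cases it satisfies $T_r\le C\lambda_Kh_i$.

**Step 3: Counting pulls.** For $r\le r^*$, both $r$ and $b_r$ are at most $C\ell$. Each unit of charge costs at most $C\ell$ pulls.

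Epoch $r$ runs $30r$ pilots, each of charge at most $(b_r+1)T_r$. By Lemmas 1 and 3, the arms rejected in the search for the leader have total charge at most $Cb_rT_r$. The first arm that passes the latest test is the leader. Its stored estimates and those of the current output cost at most $C\ell T_r$ pulls in total.

Hence epoch $r$ ends by time $C\ell^3T_r$. On $\mathcal E$, for every $m<i\le n$,
$$\mu_{O_t}>\mu_i\quad\text{for all }t\ge t_i:=\lceil C\ell^3\lambda_Kh_i\rceil.\tag{9}$$
Taking $i=m+1$ proves the theorem, the case $m=n$ being trivial. For $K=\infty$, the event $\mathcal E$ does not depend on $\epsilon$. ∎

### C.3 Proof of Theorem 4

**Step 1: Arm $i$ is rarely a leader.** We claim that
$$\mathbb P(\mathcal E\text{ holds and arm }i\text{ is ever a leader})\le2/i,\tag{10}$$
where the initial output counts as a leader.

Condition on the pilot process, which fixes the posted tests. Their intervals $[u,u+2g)$ are disjoint, so at most one contains $\mu_i$. Call its test *critical*. On $\mathcal E$, arms $1,\dots,i$ pass every test with $u+2g\le\mu_i$, and arm $i$ fails every test with $u>\mu_i$. Thus, on $\mathcal E$, arm $i$ can be a leader only if one of two events occurs:

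- It is first in priority among arms $1,\dots,i$.
- It passes the critical test and is first among those of arms $1,\dots,i$ that pass it.

We bound both probabilities without conditioning on $\mathcal E$. The first is $1/i$.

For the second, the arms pass independently. By Gaussian translation, each of arms $1,\dots,i-1$ passes with at least the probability that arm $i$ does. Thin their pass indicators independently so that all $i$ probabilities are equal. This can only enlarge the event, whose probability is then at most $1/i$ by symmetry. This proves (10).

**Step 2: The stopping time.** Put $i_0=m+\lfloor\delta m/4\rfloor$. If $i_0\ge n$, take $\tau=0$. Otherwise, let $\tau$ be the smaller of $t_{i_0+1}$ and the first time the output lies in $\{1,\dots,i_0\}$.

On $\mathcal E$, all outputs from time $\tau$ on have index at most $i_0$, by (9) and the monotonicity of their means. An error then requires an arm with index in $(m,i_0]$ to be a leader. By (10), the total probability of error is at most
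$$\delta/2+2(i_0-m)/m\le\delta.$$

**Step 3: Its expectation.** Assume $i_0<n$. On $\mathcal E$, either $\tau=0$, or $\tau\le t_i$ for the last output $i$ with $i>i_0$. Off $\mathcal E$, we still have $\tau\le t_{i_0+1}$. By (9) and (10),
$$\mathbb E\tau\le C\ell^3\lambda_K\Big(\delta h_{i_0+1}+\sum_{i>i_0}\frac{h_i}i\Big).$$
We bound the bracket in three parts.

- Integrating over $[\delta/8,\delta/4]$ gives $\delta h_{i_0+1}\le8\mathcal H_{\delta/8}$.
- For $i_0<i\le2m$, the integrand equals $h_i$ on an interval of length $1/m$ whose right half lies in $[\delta/8,1]$. These terms sum to at most $2\mathcal H_{\delta/8}$.
- The terms with $i>2m$ sum to at most $h_{2m}\ln n\le2\mathcal H_{\delta/8}\ln n$.

Together these give $\mathbb E\tau\le C\ell^4\lambda_K\mathcal H_{\delta/8}$. ∎
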